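# Necessary and Sufficient Amounts of Exploration in Stochastic Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how often a bandit algorithm must pull an empirically inferior arm if its worst-case regret is to be at most $\epsilon T$. We answer this question instance by instance. Up to constant factors, and on average over the labellings of the arms, the number is

$$\sum_{a\ne 1}\frac{\ln(e+\Delta_a/\epsilon)}{(\Delta_a+\epsilon)^2},$$

where arm 1 is optimal, with mean bounded away from 0 and 1, and $\Delta_a$ is the gap of arm $a$. One algorithm attains this number on all instances. It follows that no algorithm that is greedy in the limit has minimax-optimal regret. We then consider algorithms that, on $n$ identical arms, keep to a budget of $B$ such pulls only with probability $q$. For fixed $n$, their best long-run worst-case regret per round is of order $q^{n/(n-1)}/\sqrt B$.

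## 1 Stochastic Multi-armed Bandits

Let $A$ be a set of $n\ge2$ arms with Bernoulli rewards. An instance $I\in[0,1]^n$ lists their means $p_a$. We write $p_\star=\max_a p_a$ and $\Delta_a=p_\star-p_a$. On rounds $t=0,1,\ldots$, a possibly randomised algorithm $L$ pulls an arm $a^t$ and sees its reward. Its regret and worst-case regret at horizon $T\ge n$ are

$$R^T_{L,I}=\sum_{t=0}^{T-1}\mathbb E_{L,I}[\Delta_{a^t}],\qquad \overline R^T_L=\sup_I R^T_{L,I}.$$

Following Kalyanakrishnan [9], we call a round an *exploit* round if every arm has already been pulled and $a^t$ has the highest empirical mean, ties being allowed. All other rounds are *explore* rounds, and $\mathit{explore}(T)$ counts them among the first $T$. The note [9] relates sub-linear regret to two conditions: $C1$, that every arm is pulled infinitely often, and $C2$, that $\mathbb E[\mathit{explore}(T)]=o(T)$.

Condition $C2$ suggests a question: how small can $\mathit{explore}(T)$ be for an algorithm with a given regret guarantee? Lower bounds on the number of pulls of each arm do not answer it. Exploit rounds also produce information, and an algorithm can influence which pulls count as exploit rounds. For instance, it can leave one arm at an unluckily low empirical mean and meanwhile sample another without exploring at all.

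Theorem 1 (Section 3) determines the least expected value of $\mathit{explore}(T)$ on each instance. Theorem 2 (Section 4) determines how likely $\mathit{explore}(T)$ can be to fall far below that value when the arms are tied. Our lower bounds allow the algorithm to know $T$.

## 2 Notation and Background

### 2.1 Random Variables and Constants

- Each arm $a$ has a *tape* of independent Bernoulli($p_a$) entries, and its $j$-th pull returns the $j$-th entry. The tapes and the algorithm's random *seed* are independent.
- $S_a(j)$ is the sum of the first $j$ entries of tape $a$, and $m_a(j)=S_a(j)/j$.
- $u_a^t$ is the number of pulls of $a$ before round $t$. A pull of $a$ on round $t$ is made *at count* $u_a^t$.
- In the analysis, arm 1 is an optimal arm. For $0<\epsilon\le1$, we set
$$f_\epsilon(\Delta)=\frac{\ln(e+\Delta/\epsilon)}{(\Delta+\epsilon)^2},\qquad H_\epsilon(I)=\sum_{a\neq1}f_\epsilon(\Delta_a).$$
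Note that $f_\epsilon(\Delta)\le f_\epsilon(0)=\epsilon^{-2}$.

The letters $c$ and $C$ denote positive constants that may change from line to line. We say in each section what they depend on.

### 2.2 Standard Estimates

The Bernoulli relative entropy satisfies

$$2(x-y)^2\le \mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.\tag{1}$$

For a tape with mean $p$ and for $y>0$, the maximal forms of the Chernoff and Hoeffding inequalities give

$$\mathbb P\{\exists j\ge k: m(j)\ge p+y\}\le e^{-k\,\mathrm{kl}(p+y,p)}\le e^{-2ky^2},\tag{2}$$

$$\mathbb P\{\exists j\le k: S(j)\ge jp+y\}\le e^{-2y^2/k}.\tag{3}$$

The corresponding lower-tail bounds also hold. Finally, there is a universal $c$ such that every algorithm satisfies [2]

$$\overline R^T_L\ge c\sqrt{nT}.\tag{4}$$

## 3 Necessary and Sufficient Exploration

### 3.1 Target Family of Instances and Algorithms

If all means are 0, or all are 1, then every round is an exploit round once each arm has been pulled. A lower bound must therefore stay away from these extremes. In Sections 3.2 and 3.3 we fix $\delta\in(0,1/2]$ and assume

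$$p_\star\in[\delta,1-\delta],\qquad T^{-1/2}\le\epsilon\le1,\qquad \overline R^T_L\le\epsilon T.\tag{5}$$

Constants in those two sections depend only on $\delta$ unless indicated otherwise. In particular, they do not depend on $n$.

### 3.2 Every Arm Must Be Pulled

We begin with a finite-horizon form of $C1$. Its proof is the usual change of measure [6, 10].

**Lemma 1.** *For every $\eta>0$ there is $c_\eta\in(0,1/2]$, depending only on $\delta$ and $\eta$, such that for every arm $a$ and integer $1\le k\le c_\eta f_\epsilon(\Delta_a)$,*
$$\mathbb P_{L,I}\{u_a^T<k\}\le\eta.$$

*Proof.* We have $k\le c_\eta/\epsilon^2\le T/2$. Let $E=\{u_a^T<k\}$, and put
$$g=\frac\delta2\max(\Delta_a,k^{-1/2}),\qquad M=\max(\Delta_a/\epsilon,\;c_\eta^{-1/2}).$$
Obtain $I'$ from $I$ by raising the mean of $a$ to $p_\star+g\le1-\delta/2$. The regret on $I'$ is at least $\mathbb P_{L,I'}\{E\}\,gT/2$. Hence $\mathbb P_{L,I'}\{E\}\le2\epsilon/g\le4/(\delta M)$.

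The event $E$ depends on tape $a$ only through its first $k$ entries. The data-processing inequality and (1) give
$$\mathbb P_{L,I}\{E\}\ln\frac1{\mathbb P_{L,I'}\{E\}}\le\ln2+k\,\mathrm{kl}(p_a,p_\star+g)\le C(1+k\Delta_a^2).$$
Since $k\Delta_a^2\le c_\eta\ln(e+M)$, for small $c_\eta$ we obtain
$$\mathbb P_{L,I}\{E\}\le C\,\frac{1+c_\eta\ln(e+M)}{\ln(\delta M/4)}.$$
This tends to 0 as $c_\eta\to0$, uniformly over $M\ge c_\eta^{-1/2}$. □

### 3.3 Many of These Pulls Must Explore

Arms with large gaps and arms with small gaps need different arguments. An arm with a large gap can be exploited for long only while the optimal arm looks worse than it. The next lemma shows that an algorithm that ignores the arms' labels can arrange this at most about half the time.

**Lemma 2.** *Suppose that $L$ is invariant under exchanging the labels of arms 1 and $a$, and that $k$ is an integer with $k\Delta_a^2\ge6$. Then the expected number of explore rounds on which $a$ is pulled is at least*
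$$k\left(\tfrac38-\mathbb P_{L,I}\{u_a^T<2k\}\right).$$

*Proof.* If $p_a>0$, choose $\theta\in(p_a,p_\star)$ with $\mathrm{kl}(\theta,p_a)=\mathrm{kl}(\theta,p_\star)$. By (1), this common value is at least $\Delta_a^2/2$. If $p_a=0$, take $\theta=0$. In both cases, a reward string with mean at most $\theta$ is at least as likely under $p_a$ as under $p_\star$. Also, by (2), the event
$$E=\{\forall j\ge k:\ m_a(j)\le\theta<m_1(j)\}$$
has probability at least $1-2e^{-3}\ge7/8$.

Let $F$ be the event that some round $t<T$ has
$$u_a^t\ge k,\qquad 1\le u_1^t<k,\qquad m_1(u_1^t)\le\theta.$$
Obtain $J$ from $I$ by lowering the mean of arm 1 to $p_a$. Every history ending at the first round that witnesses $F$ is at least as likely under $J$ as under $I$. On $F$, arm $a$ reaches $k$ pulls before arm 1 does. Under $J$ this has probability at most $1/2$, by symmetry. Therefore
$$\mathbb P_{L,I}\{F\}\le\mathbb P_{L,J}\{F\}\le\tfrac12.$$

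On $E\setminus F$, whenever $a$ is pulled at a count of at least $k$, arm 1 either is unpulled or has a higher empirical mean. If also $u_a^T\ge2k$, there are at least $k$ such pulls. □

For small gaps, we use entries of the tapes that the algorithm has not yet seen.

**Lemma 3.** *There are constants $k_0\ge1$ and $\alpha\in(0,1)$ with the following property. If $k\ge k_0$ is an integer and $N$ is a set of at least two arms, each with $\Delta_a\le k^{-1/2}$, then*
$$\mathbb E_{L,I}[\mathit{explore}(T)]\ge k\Big(\frac{\alpha|N|}4-2\sum_{a\in N}\mathbb P_{L,I}\{u_a^T<3k\}\Big).$$

*Proof.* Call $a\in N$ *steady* if $|m_a(j)-p_a|\le2/\sqrt k$ for all $j\ge k$. By (2), this has probability at least $3/4$. Let $E_a$ be the event that

- arm $a$ receives its $k$-th pull within the horizon, after another steady arm of $N$ has done so, and
- $m_a(k)\le p_a+2/\sqrt k$.

Among the steady arms that reach $k$ pulls, all but the first satisfy $E_a$. Since $|N|\ge2$,
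$$\sum_{a\in N}\mathbb P\{E_a\}\ge\frac{3|N|}4-1-\sum_{a\in N}\mathbb P\{u_a^T<k\}\ge\frac{|N|}4-\sum_{a\in N}\mathbb P\{u_a^T<3k\}.\tag{6}$$

Next define
$$D_a=\{\forall j\in[2k,3k]:\ S_a(j)-S_a(k)\le(j-k)p_a-12\sqrt k\}.$$
For large $k_0$ we have $p_a\in[\delta/2,1-\delta]$. By the Berry–Esseen theorem, the centred entries $k+1,\ldots,2k$ then sum to at most $-13\sqrt k$ with probability bounded away from zero. By (3), the next $k$ centred partial sums all stay below $\sqrt k$ with probability at least $1-e^{-2}$. Thus $\mathbb P\{D_a\}\ge\alpha$ for a constant $\alpha$.

The event $E_a$ is determined by the seed, the other tapes, and the first $k$ entries of tape $a$. It is therefore independent of $D_a$. On $E_a\cap D_a$, for $2k\le j<3k$,
$$m_a(j)\le p_a-\frac{10\sqrt k}{3k}<p_\star-\frac3{\sqrt k},$$
while the earlier steady arm has empirical mean at least $p_\star-3/\sqrt k$. Pulls of $a$ at these $k$ counts are explore rounds. So arm $a$ contributes at least $k(\alpha\mathbb P\{E_a\}-\mathbb P\{u_a^T<3k\})$ explore rounds in expectation. Sum over $N$ and use (6). □

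**Lemma 4.** *Let $G\subseteq A$ contain arm 1. Let $I^\pi$ be obtained from $I$ by a uniformly random permutation $\pi$ of the means of the arms in $G$. Then*
$$\mathbb E_\pi\,\mathbb E_{L,I^\pi}[\mathit{explore}(T)]\ge c\sum_{a\in G\setminus\{1\}}f_\epsilon(\Delta_a).$$

*Proof.* Replace $L$ by the algorithm that first relabels $G$ at random and then runs $L$. This preserves (5), gives the invariance required in Lemma 2, and turns the left side into $\mathbb E_{L,I}[\mathit{explore}(T)]$.

*Large gaps.* Put $k_a=\lfloor c_{1/8}f_\epsilon(\Delta_a)/2\rfloor$. If $K\ge1$ and $\Delta_a>K\epsilon$, then
$$k_a\Delta_a^2\ge\tfrac18c_{1/8}\ln(e+K)-1.$$
Fix a constant $K$ that makes this at least 6. By Lemmas 1 and 2, each $a\in G$ with $\Delta_a>K\epsilon$ contributes at least $k_a/4\ge cf_\epsilon(\Delta_a)$ explore rounds in expectation.

*Small gaps.* Let $N=\{a\in G:\Delta_a\le K\epsilon\}$. If $N=\{1\}$, we are done. Otherwise put
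$$k=\left\lfloor\frac{c_{\alpha/16}}{3(K+1)^2\epsilon^2}\right\rfloor.$$
Every $a\in N$ has $k\Delta_a^2\le1$ and $3k\le c_{\alpha/16}f_\epsilon(\Delta_a)$. If $k\ge k_0$, Lemmas 1 and 3 give $\mathbb E[\mathit{explore}(T)]\ge k\alpha|N|/8$. If $k<k_0$, then $\epsilon^{-2}\le C$, and we use the fact that the first $n$ rounds are explore rounds. In either case,
$$\mathbb E[\mathit{explore}(T)]\ge c|N|\epsilon^{-2}\ge c\sum_{a\in N}f_\epsilon(\Delta_a).$$

Averaging the bounds for large and small gaps proves the lemma. □

### 3.4 An Algorithm That Explores No More

Constants in this subsection are universal, and the instance is arbitrary. For $b\ge1$, let
$$w(k,b)=\sqrt{\frac{2\max(0,\ln(b/k))}{k}}.$$
Given $1\le b_0\le b_1\le\cdots$, algorithm $L_b$ pulls each arm once. On each later round $t$, it pulls an arm maximising the *index* $m_a(u_a^t)+w(u_a^t,b_t)$.

This is the MOSS algorithm of Audibert and Bubeck [1], in anytime form [5], except that we choose the count at which the bonus vanishes. The next lemma follows the known analysis of MOSS; see [7].

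**Lemma 5.** $\displaystyle\overline R^T_{L_b}\le C\Big(\sum_{t=0}^{T-1}b_t^{-1/2}+n\sqrt{b_T}+\sqrt{nT}\Big).$

*Proof.* For $b\ge1$, let $Z(b)=\sup_{k\ge1}\,(p_\star-m_1(k)-w(k,b))^+$. The bonus is non-increasing in $k$. Applying (3) to the counts in $[\ell/2,\ell)$ for $\ell=2,4,8,\ldots$ gives, for $y>0$,
$$\mathbb P\{Z(b)>y\}\le\sum_\ell e^{-\ell(y+w(\ell,b))^2/2}\le\sum_\ell\frac\ell b\,e^{-\ell y^2/2}\le\frac C{by^2}.\tag{7}$$
Hence $\mathbb E[Z(b)]\le C/\sqrt b$.

If $a$ is pulled at count $k$ on round $t\ge n$, its index is at least that of arm 1. So for every $\eta>0$,
$$\Delta_a\le Z(b_t)+w(k,b_T)+\eta+(m_a(k)-p_a-\eta)^+.$$
Each pair $(a,k)$ occurs at most once. We have $\sum_kw(k,b_T)\le C\sqrt{b_T}$, and
$$\sum_{k\ge1}\mathbb E(m_a(k)-p_a-\eta)^+\le\int_\eta^\infty\sum_{k\ge1}e^{-2ky^2}\,dy\le\frac1{2\eta}.$$
Sum over rounds with $\eta=\sqrt{n/T}$. The first $n$ rounds add at most $n$. □

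**Lemma 6.** *Algorithm $L_b$ always has $\mathit{explore}(T)\le n\lceil b_T\rceil$. Moreover, with $\epsilon=b_T^{-1/2}$,*
$$\mathbb E_{L_b,I}[\mathit{explore}(T)]\le CH_\epsilon(I).$$

*Proof.* Suppose $a$ is pulled at count $k\ge1$ on an explore round $t$. Some arm $a'$ has a higher empirical mean but no higher index, so it has a strictly smaller bonus. Consequently
$$k<b_t\qquad\text{and}\qquad u_{a'}^t>k.\tag{8}$$
Each arm therefore accounts for at most $\lceil b_T\rceil$ explore rounds, including its first pull. This proves the first claim. It also handles arms with $\Delta_a\le\epsilon$, for which $\lceil b_T\rceil\le8f_\epsilon(\Delta_a)$.

Now let $\Delta_a>\epsilon$. When $a$ is pulled, either its index is at least $p_a+\Delta_a/2$, or the index of arm 1 is below that value. By (8), an explore pull at count $k$ thus requires
$$m_a(k)+w(k,b_T)\ge p_a+\Delta_a/2\qquad\text{or}\qquad Z(k)>\Delta_a/2.$$
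Put $k_1=32\Delta_a^{-2}\ln(e+b_T\Delta_a^2)$. For $k\ge k_1$ we have $w(k,b_T)\le\Delta_a/4$. By (2) and (7), the expected number of explore pulls of $a$ is at most
$$1+k_1+\sum_{k\ge1}e^{-k\Delta_a^2/8}+\sum_{1\le k<b_T}\min\Big(1,\frac C{k\Delta_a^2}\Big)\le Cf_\epsilon(\Delta_a).$$

It remains to account for arm 1, which has no term in $H_\epsilon(I)$. If some $a\ne1$ has $\Delta_a\le\epsilon$, we charge its at most $\lceil b_T\rceil$ explore pulls to that arm. Otherwise, by (8), an explore pull of arm 1 at count $k\ge1$ requires $m_1(k)<m_a(j)$ for some $a\ne1$ and $j>k$. By (2), the expected number of its explore pulls is at most
$$1+\sum_{a\ne1}\sum_{k\ge1}2e^{-k\Delta_a^2/2}\le1+\sum_{a\ne1}\frac4{\Delta_a^2}\le CH_\epsilon(I).\qquad\square$$

### 3.5 Final Result

**Theorem 1.** *There are universal constants $C_0$ and $C$, and for each $\delta\in(0,1/2]$ a constant $c(\delta)>0$, such that the following hold whenever $C_0\sqrt{n/T}\le\epsilon\le1$.*

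*(a) One algorithm $L$ has $\overline R^T_L\le\epsilon T$ and, on every instance $I$,*
$$\mathbb E_{L,I}[\mathit{explore}(T)]\le CH_\epsilon(I).$$

*(b) For every algorithm $L$ with $\overline R^T_L\le\epsilon T$ and every instance $I$ with $p_\star\in[\delta,1-\delta]$,*
$$\mathbb E_\pi\,\mathbb E_{L,I^\pi}[\mathit{explore}(T)]\ge c(\delta)H_\epsilon(I),$$
*where $\pi$ is a uniformly random relabelling of the arms.*

*Proof.* For (a), take $b_t=(C_0/\epsilon)^2\le T/n$ for all $t$. Each of the three terms in Lemma 5 is at most $\epsilon T/C_0$, so a large $C_0$ gives the regret bound. Now apply Lemma 6 and the inequality $f_{\epsilon/C_0}\le C_0^2(1+\ln C_0)f_\epsilon$. Part (b) is Lemma 4 with $G=A$. □

For algorithms that treat the labels symmetrically, the average in (b) can be dropped. It can also be dropped for the contribution of tied optimal arms, whatever the algorithm.

**Corollary 1.** *If $I$ has $s\ge2$ optimal arms and $0<p_\star<1$, then every algorithm satisfies*
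$$\big(\overline R^T_L\big)^2\;\mathbb E_{L,I}[\mathit{explore}(T)]\ge c\,sT^2,$$
*where $c$ depends only on $p_\star$. In particular, if $C2$ holds on even one such instance, then $\overline R^T_L/\sqrt T\to\infty$.*

*Proof.* Apply Lemma 4 with $G$ the set of optimal arms, so that $I^\pi=I$. Take $\epsilon=\max(\overline R^T_L/T,\,T^{-1/2})$, which is at most $C\overline R^T_L/T$ by (4). □

The divergence can be arbitrarily slow. If $b_t/(t+1)$ decreases to zero, Lemmas 5 and 6 show that $L_b$ satisfies $C2$ on every instance and has worst-case regret $O(T/\sqrt{b_T})$.

## 4 Keeping to a Budget with Probability $q$

Suppose that on tied arms an algorithm need only satisfy $\mathit{explore}(T)\le B$ with probability $q$. It could toss a coin at the outset, like algorithm $L3$ of [9], to choose between a budgeted and an unbudgeted version of $L_b$. For fixed $n$, this gives long-run regret of order $q/\sqrt B$ per round. We show that a higher power of $q$ is attainable, and we identify the best one.

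Throughout this section, $I$ has $s\ge2$ optimal arms with mean $p\in(0,1)$, and $B\ge1$ is an integer. We write $\sigma^2=p(1-p)$. Constants depend only on $s$ and $p$.

### 4.1 Escaping a Level

The first lemma is an occupation-time estimate of a kind familiar from the fluctuation theory of random walks. We prove it in the form that we need.

**Lemma 7.** *Let $X_1,X_2,\ldots\in\{0,1\}$ each have conditional mean at most $p$ given their predecessors. Let $\gamma>0$, $y\le0$, and $Y_j=y+\sum_{i\le j}(X_i-p+\gamma)$. Then*
$$\mathbb P\{Y_j\le0\text{ for at most }B\text{ indices }j\ge0\}\le C\gamma\sqrt B.$$

*Proof.* By a monotone coupling, we may take $y=0$ and the $X_i$ independent with mean $p$. Put $\theta=4\gamma/\sigma^2$. We may assume $\theta\sqrt B\le1$, since otherwise the bound is trivial. The steps then lie in $(-1,1)$. As $e^z\ge1+z+z^2/3$ for $z\ge-1$,
$$\mathbb E\,e^{-\theta(X_i-p+\gamma)}\ge e^{-\theta\gamma}(1+\theta^2\sigma^2/3)\ge e^{-\theta\gamma+\theta^2\sigma^2/4}=1.$$
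So $e^{-\theta Y_j}$ is a submartingale.

Call $j$ a *visit* if $Y_j\le0$, and let $\tau$ be the $(B+1)$-th visit. We must bound $\mathbb P\{\tau=\infty\}$. Let $\xi_1,\ldots,\xi_B$ be the steps taken from the first $B$ visits, padded with independent steps if there are fewer visits. These variables are independent and have the law of a step. Every run of consecutive visits starts above $-1$. Hence, for all finite $j\le\tau$,
$$-Y_j\le W,\qquad\text{where }W=1+2\max_{i\le B}|\xi_1+\cdots+\xi_i|.$$
Since $Y_j\to\infty$, optional stopping and bounded convergence give
$$1\le\mathbb E[e^{\theta W};\tau<\infty]\le\mathbb E[e^{\theta W}]-\mathbb P\{\tau=\infty\}.$$
Finally, (3) and $\gamma B\le\sqrt B$ imply $\mathbb E[e^{W/\sqrt B}]\le C$. By convexity,
$$\mathbb P\{\tau=\infty\}\le\mathbb E[e^{\theta W}-1]\le\theta\sqrt B\;\mathbb E[e^{W/\sqrt B}-1]\le C\gamma\sqrt B.\qquad\square$$

Let $\mathcal E_\gamma$ be the event that $\mathit{explore}(T)\le B$ and
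$$S_a(j)>j(p-\gamma)\quad\text{for every optimal arm }a\text{ and every }j\ge u_a^T.$$
On this event, every optimal arm has risen above the level $p-\gamma$ for good. Only the first arm to do so can avoid the cost in Lemma 7.

**Lemma 8.** *We have $\mathbb P\{\mathcal E_\gamma\}\le C(\gamma\sqrt B)^{s-1}$. This remains true if the $s$ optimal tapes are replaced by independent tapes whose entries have conditional mean at most $p$ given their predecessors.*

*Proof.* Call an index $j\ge0$ *low* for arm $a$ if $S_a(j)\le j(p-\gamma)$. Index 0 is always low. Say that $a$ *escapes* when it is pulled at a count equal to its last low index. On $\mathcal E_\gamma$, all optimal arms escape within the horizon.

Fix an optimal arm $a_0$, and consider the part of $\mathcal E_\gamma$ on which it is the first of them to escape. Condition on the seed and the entire tape of $a_0$. The round $\rho$ just after its escape is now a stopping time. Given also the history before $\rho$, the unread parts of the other tapes are independent, and each has its usual conditional law given the part already read.

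Every other optimal arm $a$ has yet to escape, so it has a low index $j\ge u_a^\rho$. It is pulled at every such count between rounds $\rho$ and $T-1$. Each of these pulls is an explore round: either $j=0$, or $m_a(j)\le p-\gamma$ while $a_0$ has empirical mean above $p-\gamma$.

Hence tape $a$ has between 1 and $B$ low indices $j\ge u_a^\rho$. By Lemma 7, applied from the first of them, this has conditional probability at most $C\gamma\sqrt B$. These $s-1$ events concern different tapes. Multiply their probabilities and sum over $a_0$. □

### 4.2 Unsettled Arms

For an integer $k\ge1$, call an optimal arm $a$ *unsettled* if
$$u_a^T<k\qquad\text{and}\qquad S_a(u_a^T)\ge u_a^Tp-\sqrt k.$$
Such an arm could plausibly have a mean exceeding $p$ by order $1/\sqrt k$. The second requirement lets us change measure at a constant cost, even on events of very small probability.

**Lemma 9.** $\mathbb P_{L,I}\{\mathit{explore}(T)\le B\text{ and no arm is unsettled}\}\le C(B/k)^{(s-1)/2}$.

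*Proof.* On this event every optimal arm has been pulled. Put $\gamma_i=i/\sqrt k$ and
$$V=\max_{a\text{ optimal}}\ \sup_{j\ge u_a^T}(p-m_a(j)).$$
The part of the event with $V<\gamma_1$ lies in $\mathcal E_{\gamma_1}$, and Lemma 8 bounds it as required. For $i\ge1$, let $F_i$ be the part with $\gamma_i\le V<\gamma_{i+1}$. Then $F_i\subseteq\mathcal E_{\gamma_{i+1}}$.

We claim that almost surely on $F_i$, some optimal arm $a$ has an index $j$ with
$$p-m_a(j)\ge\gamma_i\qquad\text{and}\qquad j(p-m_a(j))\ge\sqrt k.\tag{9}$$
Since $m_a(j)\to p$, the positive supremum $V$ is attained. So the first inequality holds for some $a$ and some $j\ge u_a^T$. If $j\ge k/i$, the second follows. Otherwise $u_a^T<k/i\le k$. As $a$ is not unsettled, $u_a^T(p-m_a(u_a^T))>\sqrt k$, and both inequalities hold at index $u_a^T$. This proves the claim.

Fix $a$, and let $\nu$ be the first index on its tape satisfying (9). We may assume $p'=p-\gamma_i\ge0$, since otherwise there is no such index. Let $\mathbb P'$ be the law under which tape $a$ has mean $p'$ up to and including index $\nu$, and mean $p$ afterwards. On $\{\nu<\infty\}$, write $m=m_a(\nu)\le p'$. Then
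$$\begin{aligned}
\ln\frac{d\mathbb P_{L,I}}{d\mathbb P'}&=-\nu\Big[\mathrm{kl}(p',p)+(p'-m)\ln\frac{p(1-p')}{p'(1-p)}\Big]\\
&\le-\nu\big[2\gamma_i^2+4\gamma_i(p'-m)\big]\le-2\gamma_i\,\nu(p-m)\le-2i.
\end{aligned}$$
(If $p'=0$, then $m=0$ and the term containing $p'-m$ is absent.) Lemma 8 applies to $\mathbb P'$. Summing over $a$, we get
$$\mathbb P_{L,I}\{F_i\}\le Ce^{-2i}\big((i+1)\sqrt{B/k}\big)^{s-1}.$$
Summing over $i$ completes the proof. □

### 4.3 Committing After a Lucky Start

The matching algorithm turns greedy only if its exploit rounds happen to have sampled every arm many times. We use the gambler's ruin estimate [11, Section 5.1]: a walk with independent steps distributed as $\mathrm{Bernoulli}(p)-p$, started at $y\in[1,\sqrt\ell\,)$, stays positive for $\ell$ steps with probability between $cy/\sqrt\ell$ and $Cy/\sqrt\ell$.

**Lemma 10.** *Let $I=(p,\ldots,p)$, so that $s=n$. There is a constant $B_0$ such that for all $B\ge B_0$ and $q\in(0,1]$, some algorithm $L$ satisfies*
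$$\mathbb P_{L,I}\{\forall T:\mathit{explore}(T)\le B\}\ge q,\qquad\limsup_{T\to\infty}\frac{\overline R^T_L}T\le\frac{Cq^{n/(n-1)}}{\sqrt B}.$$

*Proof.* Let $b=\lfloor B/n\rfloor$ and $Y_a(j)=S_a(j)-jp$. For an integer $k\ge9b$ and a large integer constant $D$, consider the following trial. It stops as soon as a requirement fails.

1. Pull each arm once. Require that arms $2,\ldots,n$ all return 0.
2. Pull arm 1 until it has $k$ pulls. Require $-\sqrt k\le Y_1(k)\le0$.
3. For $a=2,\ldots,n$ in turn, pull $a$ until it has $b$ pulls, and require $\sqrt b\le Y_a(b)\le2\sqrt b$. Continue pulling it until $Y_a\le0$. Require that this happens at a count in $[k,Dk]$.

The trial lasts at most $nDk$ rounds. All pulls in step 2 are exploit rounds. So are the pulls in step 3 at counts of at least $b$, because the arm being pulled is the only one with empirical mean above $p$. The trial thus has at most $nb\le B$ explore rounds.

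Take $B_0$ large. By the central limit theorem, on $I$ the requirements on the first rewards, on $Y_1(k)$, and on the $Y_a(b)$ hold together with probability at least $c$. Given these, each return requirement in step 3 holds independently with probability at least
$$c\sqrt{b/k}-C\sqrt{b/((D-1)k)}.$$
For large $D$, the trial therefore succeeds on $I$ with probability at least $c_1(b/k)^{(n-1)/2}$, where $c_1$ is a constant.

If $q>c_13^{-(n-1)}$, use $L_b$ with $b_t=b$ for all $t$. Lemmas 5 and 6 give the result. Otherwise take
$$k=\big\lfloor b\,(c_1/q)^{2/(n-1)}\big\rfloor\ge9b,$$
so that the trial succeeds on $I$ with probability at least $q$. After a success, toss a coin to decide whether to *commit*, with the bias chosen to make the probability of commitment on $I$ exactly $q$. After committing, exploit for ever. In every other case, start afresh with the algorithm of Section 3.4 and $b_t=\max(1,t/n)$. The budget requirement is then met.

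To bound the regret, consider any instance $I'$ with means $p'_a$, and let $d=\max_a|p'_a-p|$. At commitment, each arm $a$ has a count $j\ge k$ and an empirical mean $m$ with $j(m-p)^2\le1$. By (1), its contribution to the log-likelihood ratio of $I'$ to $I$ is
$$j[\mathrm{kl}(m,p)-\mathrm{kl}(m,p'_a)]\le\sigma^{-2}+2-k(p'_a-p)^2.$$
So commitment has probability at most $Cqe^{-kd^2}$ on $I'$. All gaps in $I'$ are at most $2d$. With Lemma 5, this gives
$$\overline R^T_L\le nDk+C\sqrt{T}+CqT\sup_{d\ge0}de^{-kd^2}\le o(T)+\frac{CqT}{\sqrt k}.$$
Substituting $k$ proves the lemma. □

### 4.4 Final Result

**Theorem 2.** *Let $I$ have $s\ge2$ optimal arms with mean $p\in(0,1)$. If $\mathbb P_{L,I}\{\mathit{explore}(T)\le B\}\ge q>0$, then*
$$\overline R^T_L\ge c\,q^{s/(s-1)}\frac T{\sqrt B},$$
*where $c$ depends only on $s$ and $p$. When all arms of $I$ are tied, this bound is attained up to a constant factor as $T\to\infty$, for every $B\ge B_0$ and every $q\in(0,1]$.*

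*Proof.* The second claim is Lemma 10. For the first, take $k=\lceil C_1Bq^{-2/(s-1)}\rceil$, with $C_1\ge1$ large enough that the bound in Lemma 9 is at most $q/2$. It suffices to prove $\overline R^T_L\ge cqT/\sqrt k$. If $k>T/2$, this follows from (4), so assume $k\le T/2$.

By Lemma 9, some optimal arm $a$ is unsettled with probability at least $q/(2s)$. Obtain $I'$ by raising its mean to $p'=p+(1-p)/(2\sqrt k)$. Consider a history of length $T$ on which $a$ is unsettled, and write $u=u_a^T$. The log-likelihood ratio of $I'$ to $I$ on this history is
$$(S_a(u)-up)\ln\frac{p'(1-p)}{p(1-p')}-u\,\mathrm{kl}(p,p')\ge-\sqrt k\cdot\frac C{\sqrt k}-k\cdot\frac Ck\ge-2C.$$
On $I'$, arm $a$ is therefore pulled fewer than $k\le T/2$ times with probability at least $cq$. Each pull of another arm costs at least $p'-p$, and so $R^T_{L,I'}\ge cqT/\sqrt k$. □

**Corollary 2.** *Let $I$ be as in Theorem 2, and suppose that $\overline R^T_L=O(\sqrt T)$. Then there is a constant $C_{L,I}$ such that for all $T\ge n$ and $x>0$,*
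$$\mathbb P_{L,I}\{\mathit{explore}(T)\le xT\}\le C_{L,I}\,x^{(s-1)/(2s)}.$$

*Proof.* If $xT<1$, the probability is zero. Otherwise apply Theorem 2 with $B=\lfloor xT\rfloor$. □

Thus, on tied arms, a minimax-optimal algorithm explores on a constant fraction of the rounds in all but a small proportion of its runs.

## 5 Discussion

### 5.1 Ties and Condition $C2$

Theorem 1 of [9] states that sub-linear regret on $[0,1)^n$ implies $C2$ on every instance of that set. This needs a qualification. The proof of Lemma 3 of [9] uses the fact that, when the empirical leaders are optimal, an explore round pulls a non-optimal arm. That step requires a unique optimal arm.

With ties, the conclusion itself fails. Algorithm $L_b$ with $b_t=\max(1,t/n)$ has regret $O(\sqrt{nT})$ on all instances. By Corollary 1, this algorithm and every other minimax-optimal algorithm violate $C2$ on every instance with a tied optimal mean in $(0,1)$. The sufficiency of $C1\wedge C2$ is unaffected.

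### 5.2 Scope of the Results

Theorem 1 is sharp up to constant factors, and its lower bound concerns the average over labellings. We do not claim it for each labelling of an asymmetric algorithm. The algorithm in Lemma 10 depends on $p$, and it is matched to the lower bound with $B$ and $q$ fixed as $T\to\infty$. In particular, we do not claim that the exponent in Corollary 2 is optimal.

### 5.3 Earlier Work

The condition "greedy in the limit with infinite exploration" comes from Singh et al. [15]. The closest earlier lower bound that we know is due to Wang and Huang [16]. They charge each explore round its empirical gap, and prove an asymptotic logarithmic bound on the total charge for certain well-separated instances. Theorem 1 counts the rounds themselves, holds at finite horizons, and covers all gap sizes, including zero.

Merlis, Efroni and Mannor [13] count reward queries, and find that tied optimal arms force super-logarithmically many. In their model a pull that is not charged reveals nothing, whereas exploit rounds here reveal their rewards. Chen and Lu [4] prove a different consequence of minimax optimality on tied arms, namely that the pull counts fluctuate widely.

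Banihashem et al. [3] use anti-concentration and martingale bounds on reward tapes to prove that myopic rules fail. Lemma 3 applies similar estimates to arbitrary algorithms. Jin et al. [8] and Lee and Oh [12] give regret guarantees for particular algorithms that explore infrequently. Averaging a lower bound over labellings appears in [14], and a symmetry comparison with a tied instance appears in [6].
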